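# Quantum learning: optimal rates and constants for the classification of arbitrary states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pattern recognition a labelling rule is learned from $n$ examples and is judged by its *excess risk*, the amount by which its error probability exceeds that of the best rule. Guţă and Kotłowski computed the local minimax excess risk for two unknown qubit states. Under a non-degeneracy assumption it is an explicit constant times $n^{-1}$.

We treat any number of states in any finite dimension, with no assumption on their ranks, their spectra or the optimal measurement. Unless one class dominates all the others, the minimax excess risk over a ball of radius $c/\sqrt n$ is asymptotic to $\mathcal R_c\,n^{-\alpha}$, where $\mathcal R_c>0$ is the value of a decision problem for coherent states. The exponents $\alpha$ that occur are exactly $1$ and the rational numbers in $[1/2,2/3]$.

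For almost every ensemble $\alpha=1$. There we give a formula for the constant and a measurement that attains it. The qubit theorem is a special case.

## 1. Introduction

Statistical learning theory asks how fast the performance of a rule inferred from data approaches that of the best rule [2]. In classification the answer depends on how sharply the best rule is separated from its competitors, which is measured by margin conditions [3].

When the objects to be classified are quantum systems, a rule is a measurement. If the possible states are known, finding the best one is the problem of minimum error discrimination [4, 5]. If they are unknown, the measurement must be learned from labelled copies of the states. This happens, for instance, when a receiver learns to decode the letters of an alphabet sent through an unknown channel.

Guţă and Kotłowski [1] solved this problem asymptotically for two qubit states $\rho_1,\rho_2$ with priors $\pi_1,\pi_2$. They assumed that $\pi_1\rho_1-\pi_2\rho_2$ has one positive and one negative eigenvalue, proved that the local minimax excess risk has rate $n^{-1}$, and found the constant. Their proof expands the Helstrom projection to obtain a quadratic loss. With three or more classes there is no general formula for the optimal measurement, which may be neither unique nor a smooth function of the states.

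In this paper we remove the restrictions on the dimension and the number of classes, together with the non-degeneracy assumption. We find the rate $n^{-\alpha}$ at every non-trivial ensemble and identify the limit of the rescaled risk. The set of all exponents is
$$
\{1\}\ \cup\ \big(\mathbb Q\cap[\tfrac12,\tfrac23]\big).
$$
Thus infinitely many rates occur, but none lies strictly between $n^{-2/3}$ and $n^{-1}$. Exponents other than $1/2$ and $1$ require non-commuting states, at least three classes and dimension at least three. Three full rank qutrit states already give $n^{-2/3}$. A single plug-in classifier achieves the optimal rate at every ensemble.

On an open set of full measure the rate is $n^{-1}$, and the constant is $\frac14(\operatorname{Tr}\Gamma+\|\operatorname{Im}\Gamma\|_1)$ for an explicit covariance matrix $\Gamma$. Outside this set our expression for the constant is variational. We evaluate it in a boundary case excluded in [1].

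*Related work.* The closest result is that of [1]. Bayesian versions with invariant priors have been solved for two pure states and for two qubit states [7, 8, 9, 10], often allowing a joint measurement of the training set and the new system. Coherent states are treated in [11]. The multiclass problem was formulated in [12] and studied for uniformly random pure states in [13]. General risk bounds are surveyed in [14].

In classical linear stochastic optimisation, Yang and Yuan [15] show that a local scaling limit of the value function reduces the minimax regret to a Gaussian decision problem, and that the plug-in rule attains the rate. Proposition 4.6 and Theorem 5.5 are quantum counterparts of these statements. Here we also prove that the scaling limit always exists, and determine which scalings the set of measurements permits.

We borrow several techniques. Fractional exponents for matrix inequalities go back to Sturm [16]. Lemma 5.1 adapts arguments of Alizadeh, Haeberly and Overton [18]; see [19] for linearly independent pure states. The generic constant is a Holevo bound [6]. We prove it by the van Trees method, as in [24], and attain it with a pointer measurement of Arthurs–Kelly type [25]. Tsang [26] has proposed bosonic ancillas for the same purpose in estimation.

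Section 2 sets up the problem, and Section 3 proves the form of local asymptotic normality that we need. Section 4 finds the exponent and the limiting loss. The main result is Theorem 5.4 in Section 5, which also treats the plug-in classifier, two classes and unknown priors. Section 6 lists what remains open.

## 2. Classical and quantum learning

### 2.1 Classical learning

A classifier predicts a label from a feature, and its excess risk is its error probability minus that of the Bayes classifier. A margin condition with exponent $\kappa\in[0,1]$ bounds the standard deviation of the difference between their losses by a constant times $(\text{excess risk})^{\kappa/2}$. For small families of classifiers it leads to the rate $n^{-1/(2-\kappa)}$; see [3]. We will see that a quantum ensemble has an intrinsic margin exponent.

### 2.2 Quantum learning

Fix $K,d\ge2$ and priors $\pi_1,\dots,\pi_K>0$, which are known until Section 5.3. Let $\mathcal A$ be the algebra of $K$-tuples of complex $d\times d$ matrices and $\mathcal A_h$ its Hermitian part. We write
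$$
\langle X,X'\rangle=\sum_i\operatorname{Tr}X_i^\dagger X_i',\qquad \|X\|^2=\langle X,X\rangle,\qquad \Sigma X=\sum_iX_i .
$$
An *ensemble* is a tuple $A=(\pi_i\rho_i)$ with $\rho_i$ states on $\mathbb C^d$, and $\Theta$ is the set of ensembles. As a block diagonal matrix, $A$ is the state of one labelled example, so the training set is $A^{\otimes n}$.

A classifier $\widehat M_n$ is the outcome of an arbitrary measurement on the training set. This outcome is a POVM on $\mathbb C^d$, that is, a tuple $M\ge0$ with $\Sigma M=\mathbf 1$. For $A\in\mathcal A_h$ put
$$
V(A)=\max_M\langle A,M\rangle,\qquad L(A,M)=V(A)-\langle A,M\rangle .
$$
The excess risk is $R_A(\widehat M_n)=\mathbb E\,L(A,\widehat M_n)$.

By duality [5], $V(A)=\min\{\operatorname{Tr}Y: Y\ge A_i\text{ for all }i\}$. For a minimiser $Y$ let $Z_i=Y-A_i$ and $E_i=\ker Z_i$, and let $P_i$ project onto $E_i$. Then
$$
L(A,M)=\sum_i\operatorname{Tr}Z_iM_i. \tag{1}
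$$
So $M$ is optimal if and only if $\operatorname{ran}M_i\subset E_i$ for all $i$. In that case $Y=\sum_iA_iM_i$, which shows that $Y$ is unique. Conversely, a feasible $Y$ and a POVM $M$ with $(Y-A_i)M_i=0$ for all $i$ are both optimal.

**Definition 2.1.** The tuple $A$ is *trivial* if, for some $i$, $A_i-A_j$ is positive definite for all $j\ne i$. It is *regular* if its optimal POVM $M$ is unique and $\operatorname{ran}M_i=E_i$ for all $i$.

Near a trivial ensemble a constant guess is optimal, so there is nothing to learn. For $K=2$, regularity means that $A_1-A_2$ is invertible. The assumption of [1] is that $K=d=2$ and that $A$ is regular and non-trivial.

### 2.3 Local minimax risk

Let $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$. We use the metric $b$ defined by
$$
b(A,A')^2=\sum_i\pi_i\big(1-F(\rho_i,\rho_i')\big).
$$
It satisfies $\|A-A'\|\le2b(A,A')$, and it is equivalent to the norm near ensembles of full rank states.

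**Definition 2.2.** The local minimax risk at $A^0=(\pi_i\rho^0_i)$ is
$$
R_n^{(l)}(A^0,r)=\inf_{\widehat M_n}\ \sup_{b(A,A^0)\le r}R_A(\widehat M_n).
$$

The main theorem of [1] uses $\lfloor\pi_in\rfloor$ copies of each state. Up to a probability exponentially small in $n^{1/3}$, such a training set can be extracted from $n+n^{2/3}$ random examples, and can simulate $n-n^{2/3}$ of them. All limits below therefore hold for it too.

We use three facts from real algebraic geometry [29].

- **(S1)** Maxima and minima of semialgebraic functions over compact semialgebraic families are semialgebraic in the parameters.
- **(S2)** A semialgebraic function of $s>0$ either vanishes near $0$ or is asymptotic, as $s\to0$, to $as^\kappa$ with $a\neq0$ and $\kappa\in\mathbb Q$.
- **(S3)** A semialgebraic function on an open set is real analytic outside a closed null set.

Throughout, $C$ denotes a constant that may change from line to line, and $\asymp$ means equality up to positive constant factors.

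## 3. Local asymptotic normality

Quantum local asymptotic normality has been established in several forms [20, 21, 22, 23]. We need convergence of minimax risks for general losses, at states of any spectrum whose neighbours may have higher rank. We give a direct proof.

### 3.1 The limit model

Put $G=(A^0)^{1/2}$, a unit vector of $\mathcal A$, and let
$$
\mathcal T=\{h\in\mathcal A:\operatorname{Tr}G_ih_i=0\text{ for all }i\},\qquad \mathcal T_c=\{h\in\mathcal T:\|h\|\le c\}.
$$
For small $h\in\mathcal T$ define
$$
G(h)_i=(1-\|h_i\|^2/\pi_i)^{1/2}G_i+h_i,\qquad A(h)=G(h)G(h)^\dagger .
$$
By Uhlmann's theorem, for small $r$ the ball $b(A,A^0)\le r$ is exactly $\{A(h):h\in\mathcal T_r\}$. Moreover
$$
A(h)=A^0+\dot A(h)+\ddot A(h)+O(\|h\|^3), \tag{2}
$$
where $\dot A(h)=hG+Gh^\dagger$ and $\ddot A(h)_i=h_ih_i^\dagger-\|h_i\|^2\rho_i^0$.

For $D\in\mathcal A_h$ let $\xi(D)_i=(D_i-\operatorname{Tr}(\rho_i^0D_i))G_i$, the projection of $DG$ onto $\mathcal T$, and put $\sigma(D)=\|\xi(D)\|$. Then
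$$
\langle\dot A(h),D\rangle=2\operatorname{Re}\langle\xi(D),h\rangle,\qquad \sigma(D)^2=\sum_i\pi_i\operatorname{Var}_{\rho_i^0}(D_i). \tag{3}
$$

Let $\mathcal F$ be the bosonic Fock space over $G^\perp\subset\mathcal A$. Its exponential vectors, coherent vectors and Weyl operators are
$$
e(v)=\bigoplus_k\frac{v^{\otimes k}}{\sqrt{k!}},\qquad |v\rangle=e^{-\|v\|^2/2}e(v),\qquad \mathsf W(u)e(v)=e^{-\|u\|^2/2-\langle u,v\rangle}e(u+v).
$$
Let $\mathcal M$ be the von Neumann algebra generated by

- (a) the operators $\mathsf W(iXG)$, where $X\in\mathcal A_h$ and $\langle A^0,X\rangle=0$;
- (b) the operators $e(v)\mapsto e(Uv)$, where $U\in\mathcal A$ is unitary and $UG=G$.

The *limit model* $\mathcal G$ consists of the states $|h\rangle$, $h\in\mathcal T$, and its measurements are the POVMs with values in $\mathcal M$. For full rank states (b) adds nothing, and $\mathcal G$ is a quantum-classical Gaussian shift model.

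**Lemma 3.1.** *The commutant of $\mathcal M$ is generated by the mirror operators $\mathsf W(iGX)$ and $e(v)\mapsto e(vU)$, with $X,U$ as in (a) and (b).*

*Proof.* Let $\Pi$ be the support projection of $G$. Put $\mathcal H_2=\Pi^\perp\mathcal A\Pi^\perp$ and $\mathcal H_1=G^\perp\ominus\mathcal H_2$, so that $\mathcal F=\mathcal F(\mathcal H_1)\otimes\mathcal F(\mathcal H_2)$.

A vector $w\in\mathcal H_1$ satisfies $\operatorname{Im}\langle GX,w\rangle=0$ for all $X$ in (a) exactly when $Gw$ is Hermitian. This is equivalent to $w=XG$ for some $X$ in (a). Indeed, it gives $w\Pi^\perp=0$ and makes $\Pi wG^{-1}$ Hermitian (the inverse is taken on the support), so $X\Pi=wG^{-1}$ has a Hermitian solution. Thus $\{iXG\}$ and $\{iGX\}$ are symplectic complements in $\mathcal H_1$. By Araki's duality theorem [27], their Weyl operators generate mutual commutants $\mathcal M_1,\mathcal M_1'$ on $\mathcal F(\mathcal H_1)$.

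Within $\mathcal H_1$, left multiplication by $U$ acts only on the complex subspace $\Pi^\perp\mathcal A\Pi\subset\{iXG\}$. All operators on the Fock factor of this subspace lie in $\mathcal M_1$. Hence $\mathcal M=\mathcal M_1\otimes\mathcal M_2$, where $\mathcal M_2$ is generated by the left action of the unitaries $U$ on $\mathcal F(\mathcal H_2)$. The mirror algebra factorises in the same way.

Finally, the Fock space over the $k\times k$ matrices decomposes as $\bigoplus_\lambda V_\lambda\otimes V_\lambda^*$, over inequivalent irreducible representations of $U(k)$ [33]. So the right action generates $\mathcal M_2'$. ∎

### 3.2 Convergence of minimax risks

The idea of bounding a limit of algebras by approximating their commutants comes from operator algebra theory [28].

**Lemma 3.2.** *Let $\mathcal X$ be a compact metric space of decisions, $\ell$ a continuous loss on $\mathcal T_c\times\mathcal X$, and $\sqrt n\,\delta_n\to1$. Then the minimax risk of the model $\{A(\delta_nh)^{\otimes n}:h\in\mathcal T_c\}$ converges to that of $\mathcal G$ restricted to $\mathcal T_c$.*

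*Proof.* By uniform continuity we may take $\mathcal X$ finite. Let $\mathcal A^{\otimes n}$ act on itself by left multiplication, so that the vector $G(h)^{\otimes n}$ represents the state $A(h)^{\otimes n}$. Embed the symmetric subspace isometrically in $\mathcal F$ by
$$
(aG+v)^{\otimes n}\mapsto\bigoplus_{k\le n}\binom nk^{1/2}a^{n-k}v^{\otimes k},\qquad v\perp G,
$$
and extend operators by zero. If $n(a_n-1)\to z$ and $\sqrt n\,v_n\to v$, the image of $(a_nG+v_n)^{\otimes n}$ tends to $e^ze(v)$, by dominated convergence.

It follows that $G(\delta_nh)^{\otimes n}\to|h\rangle$ uniformly on $\mathcal T_c$. Applying the same fact to $e^{iX/\sqrt n}(G+v/\sqrt n)$ shows that $(e^{iX/\sqrt n})^{\otimes n}\to\mathsf W(iXG)$ strongly. Likewise $U^{\otimes n}$ converges strongly to the operator in (b), and the corresponding right multiplications converge to the mirror operators. These families are closed under adjoints.

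*Lower bound.* Pinching and averaging turn any measurement on the training set into a permutation invariant POVM in $\mathcal A^{\otimes n}$ with the same risk. Every sequence of such POVMs has a subsequence converging weakly to a POVM on $\mathcal F$. The limit commutes with the mirror operators, so it lies in $\mathcal M$ by Lemma 3.1. The risks converge for each $h$.

*Upper bound.* Given Hermitian operators $(s_x)_{x\in\mathcal X}$, put $f=\max(\mathbf 1,\sum_xs_x^2)^{-1/2}$, defined by functional calculus. Form the POVM $(fs_x^2f)$, adding the deficit to a fixed outcome. This construction is strongly continuous on bounded sets, and it returns $(T_x)$ when $s_x=T_x^{1/2}$ for a POVM $(T_x)$.

Let $(T_x)$ lie in $\mathcal M$. By Kaplansky's theorem each $T_x^{1/2}$ is a strong limit of Hermitian contractions that are polynomials in the generators. Fix such polynomials, substitute the $n$-copy unitaries, and apply the construction. This gives POVMs in $\mathcal A^{\otimes n}$. Let $n\to\infty$ and then improve the polynomials. The risks converge to that of $(T_x)$, uniformly in $h$ because $\{|h\rangle:h\in\mathcal T_c\}$ is compact. ∎

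## 4. Local formulation of the classification problem

In this section $Y,Z_i,E_i,P_i$ refer to $A^0$. Fix $M^*$ in the relative interior of the set of optimal POVMs. The space $F_i=\operatorname{ran}M_i^*\subset E_i$ then contains $\operatorname{ran}M_i$ for every optimal $M$.

### 4.1 The margin exponent

Let $\mathcal K=\{N\in\mathcal A_h:N_i\ge0,\ \operatorname{ran}N_i\subset E_i\}$ and
$$
m(\eta)=\eta+\max\{\sigma(N-M^*):N\in\mathcal K,\ \|\Sigma N-\mathbf 1\|\le\eta\}.
$$
By (S1) and (S2) there is a rational $\kappa\in[0,1]$ with $m(\eta)\asymp\eta^\kappa$ as $\eta\to0$. We define
$$
\alpha=\frac1{2-\kappa}. \tag{4}
$$

**Lemma 4.1.** *For $\delta$ in any interval $(0,\delta_0]$,*
$$
\omega(\delta):=\delta^2+\max_M\{\delta\,\sigma(M-M^*)-L(A^0,M)\}\asymp\delta^{2\alpha}.
$$

*Proof.* If $L(A^0,M)=\eta^2$, then (1) gives $\operatorname{Tr}P_i^\perp M_i\le C\eta^2$. So $(P_iM_iP_i)\in\mathcal K$ lies within $C\eta$ of $M$, and $\sigma(M-M^*)\le C\eta^\kappa$. Maximising $C\delta\eta^\kappa-\eta^2$ gives the upper bound.

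The lower bound is clear if $\kappa=1$. Otherwise take a maximiser $N$ in $m(\eta)$ for small $\eta$, put $S=\Sigma N$, and let $M_i=S^{-1/2}N_iS^{-1/2}$. This POVM lies within $C\eta$ of $N$, so $\sigma(M-M^*)\asymp\eta^\kappa$. Since $Z_iN_i=0$,
$$
L(A^0,M)=\sum_i\operatorname{Tr}Z_i(S^{-1/2}-\mathbf 1)N_i(S^{-1/2}-\mathbf 1)\le C\eta^2 .
$$
Take $\eta$ to be a small multiple of $\delta^\alpha$. ∎

To locate $\alpha$, define
$$
\mathcal C_0=\{D\in\mathcal A_h:\operatorname{ran}D_i\subset E_i,\ \langle v,D_iv\rangle\ge0\text{ for }v\in E_i\ominus F_i\},
$$
$$
\mathcal C=\mathcal C_0\cap\ker\Sigma,\qquad \mathcal N=\{D\in\mathcal C:\operatorname{ran}D_i\subset F_i\}.
$$
The closed cone $\mathcal C_0$ contains $\mathcal K-M^*$. The linear space $\mathcal N$ is spanned by the differences of optimal POVMs.

**Proposition 4.2.**

1. *If $\sigma$ does not vanish identically on $\mathcal N$, then $\alpha=1/2$.*
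2. *If $\sigma$ vanishes on $\mathcal N$ but not on $\mathcal C$, then $1/2<\alpha\le2/3$.*
3. *If $\sigma$ vanishes on $\mathcal C$, then $\alpha=1$.*

*Case 2 cannot occur if $K=2$, if $d=2$, or if the states commute.*

*Proof.* By compactness, $m(0+)$ is the maximum of $\sigma(M-M^*)$ over optimal $M$. So $\kappa=0$ exactly in case 1.

Let $D\in\mathcal C$ have $\sigma(D)>0$. Taking the Schur complement of the block on $F_i$ shows that $N_i=M_i^*+sD_i+Cs^2P_i$ is positive for a large $C$ and all small $s>0$. Here $\Sigma N=\mathbf 1+O(s^2)$ and $\sigma(N-M^*)\asymp s$. Hence $\kappa\le1/2$, which proves case 2.

In case 3 we first show that $\mathcal C=\mathcal N$. All $A_i^0$ vanish on $\ker Y$, because $0\le A_i^0\le Y$. If $R$ projects onto $\ker Y$, the POVM $(R^\perp M_i^*R^\perp+R/K)$ is therefore optimal, so $\ker Y\subset F_i$.

Let $D\in\mathcal C$, and let $\Pi_i$ be the support projection of $\rho_i^0$. Zero variance means that $D_i=\lambda_i\Pi_i+D_i'$ with $D_i'\Pi_i=0$, and both terms have range in $E_i$. In particular,
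$$
\operatorname{ran}D_i'\subset\ker Z_i\cap\ker A_i^0\subset\ker Y\subset F_i.
$$
If $\lambda_i<0$, the definition of $\mathcal C_0$ forces $\Pi_i$ to vanish on $E_i\ominus F_i$, so $\operatorname{ran}\Pi_i\subset F_i$. Whatever the signs, $M^*+sD\ge0$ for small $s>0$. It is then an optimal POVM, so $D\in\mathcal N$.

The cone $\mathcal C_0$ is invariant under translation by $\mathcal N$. We have just shown that $\Sigma$ has no zero on the unit sphere of $\mathcal C_0\cap\mathcal N^\perp$. By compactness,
$$
\sigma(D)\le C\operatorname{dist}(D,\mathcal N)\le C'\|\Sigma D\|\qquad(D\in\mathcal C_0),
$$
so $\kappa=1$.

For the last claim it suffices to show $\mathcal C=\mathcal N$. If $K=2$ or the states commute, then the $Z_i$ commute. Each vector of a common eigenbasis may be assigned to any class whose $E_i$ contains it, so $F_i=E_i$. The same equality holds if some $E_j=\mathbb C^d$. For $d=2$ the remaining possibility is that all $\dim E_i\le1$. Then $M^*+sD\ge0$ for every $D\in\mathcal C$ and small $s>0$. ∎

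### 4.2 Intermediate exponents

Any proper subspaces $E_i\subset\mathbb C^d$ that support a POVM arise from an ensemble. Let $\zeta_i$ be the maximally mixed state on $E_i^\perp$, and take equal priors and
$$
\rho_i^0=\frac{2\cdot\mathbf 1-\zeta_i}{2d-1}. \tag{5}
$$
Then $Y$ is a multiple of $\mathbf 1$ and $Z_i$ is a multiple of $\zeta_i$. The states have full rank, so $\sigma$ is a norm on the tuples with $\operatorname{ran}D_i\subset E_i$.

**Example 4.3.** Let $K=d=3$, with standard basis $e_i$ and indices modulo $3$. Put $f_i=e_{i+1}-e_{i+2}$ and $E_i=\operatorname{span}(e_i,f_i)$. The POVM $(e_ie_i^\dagger)$ is optimal. (The pure states $\zeta_i$ are a boundary case of the compatibility criterion of [30].)

Let $T$ be the identity minus the all-ones matrix. It is traceless, and its compression to $E_i$ is the projection onto $f_i$. So if $N\in\mathcal K$ and $\Sigma N=\mathbf 1+O(\eta)$, then
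$$
\tfrac12\sum_i\langle f_i,N_if_i\rangle=\operatorname{Tr}(T\,\Sigma N)=O(\eta),
$$
which gives $N_i=e_ie_i^\dagger+O(\sqrt\eta)$. Conversely, $N_i=(e_i+sf_i)(e_i+sf_i)^\dagger$ has $\Sigma N=\mathbf 1+O(s^2)$. Hence $\kappa=1/2$ and $\alpha=2/3$.

**Proposition 4.4.** *Every rational $\alpha\in(1/2,2/3]$ occurs for some ensemble of full rank states with equal priors.*

*Proof.* We must realise $\kappa=k/l$ for integers $l\ge2k\ge2$.

*Step 1: a matrix inequality.* We use a chain of $2\times2$ blocks, a device familiar from [16, 17]. Take real variables $y_k,\dots,y_{l-1}$ and set $y_l=0$. Let $X(y)=X_0+\sum_jy_jB_j$ be the block diagonal matrix with blocks
$$
\begin{pmatrix}1&y_k\\y_k&y_{2k}\end{pmatrix},\qquad\begin{pmatrix}y_{j-1}&y_j\\y_j&y_{j+1}\end{pmatrix}\quad(k<j<l),
$$
acting on a space $\mathcal H$. We claim that, for $0<\eta\le1$,
$$
\max\{\|y\|:X(y)\ge-\eta\mathbf 1\}\asymp\eta^{k/l}. \tag{6}
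$$
The choice $y_j=\eta^{j/l}$ for $j<l$ gives the lower bound. For the upper bound put $u_j=|y_j|+\eta$. The determinants of the shifted blocks give $u_k^2\le6u_{2k}$ and $u_j^2\le4u_{j-1}u_{j+1}$.

Let $g_j=\log(u_j\eta^{-j/l})$. Then $g_l=0$ and the sequence $g_j+j^2\log2$ is convex, so $g_j\le\max(g_k,0)+C$. Together with $2g_k\le g_{2k}+\log6$, this bounds all $g_j$ from above and proves (6).

*Step 2: encoding it in a POVM.* Let $B_j^\pm$ be the positive and negative parts of $B_j$, of ranks $r_\pm$. For each sign choose $r_\pm+1$ real vectors $v$ with mean $0$ such that the mean of $vv^\dagger$ is $B_j^\pm$. A linear image of a regular simplex will do. Give these vectors the weights $\mu_v=\mp1/(r_\pm+1)$.

The two simplices span orthogonal spaces. So the only real weights on their vertices with zero total mass and zero first moment are the multiples of $\mu$.

Enlarge $\mathcal H$ by orthonormal vectors $w_j$, one for each variable, and put $\psi_{jv}=w_j+v$. Then $\sum_v\mu_v\psi_{jv}\psi_{jv}^\dagger=-B_j$. Take one class with subspace $\mathcal H$, and one class for each line $\mathbb C\psi_{jv}$.

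Suppose a Hermitian tuple $D$ supported on these subspaces has $\Sigma D=0$. Applying $\Sigma D$ to each $w_j$ shows that $D$ is of the form
$$
D(y)=\Big(\sum_jy_jB_j\,;\ \big(y_j\mu_v\psi_{jv}\psi_{jv}^\dagger\big)_{j,v}\Big),
$$
and all these tuples do have sum zero.

Let $N^0=(X_0;(\psi_{jv}\psi_{jv}^\dagger))$ and $S=\Sigma N^0$. The ranges of the $B_j$ span $\mathcal H$, so the $\psi_{jv}$ span the whole space and $S>0$.

A positive tuple $N$ on these subspaces with $\|\Sigma N-S\|\le\eta$ equals $N^0+D(y)+O(\eta)$ for some $y$, and then $X(y)\ge-C\eta\mathbf 1$. Conversely, if $X(y)\ge-\eta\mathbf 1$ with $\eta$ small, then $N^0+D(y)+(\eta\mathbf 1_{\mathcal H};0)$ is positive. By (6), the largest possible value of $\|N-N^0\|$ is of order $\eta^{k/l}$.

Now apply $S^{-1/2}$ to all the subspaces and use (5). The tuple $S^{-1/2}N^0S^{-1/2}$ is the unique optimal POVM, and $m(\eta)\asymp\eta^{k/l}$. ∎

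### 4.3 The loss function

The local loss need not be quadratic. We describe a POVM $M$ by its rescaled gain over $M^*$,
$$
q_{\delta,M}(h)=\delta^{-2\alpha}\big\langle A^0+\delta\dot A(h)+\delta^2\ddot A(h),\,M-M^*\big\rangle .
$$
This is a real polynomial of degree at most two on $\mathcal T$. Fix a Euclidean norm on such polynomials. As $M$ varies, $q_{\delta,M}$ fills a compact convex set $\mathcal Q_\delta$ containing $0$. By (2), uniformly in $M$ and $h\in\mathcal T_c$,
$$
\delta^{-2\alpha}L(A(\delta h),M)=\max_{q\in\mathcal Q_\delta}q(h)-q_{\delta,M}(h)+O(\delta). \tag{7}
$$
The limiting decision set and loss are
$$
\mathcal Q=\{q:\lim_{\delta\to0}\operatorname{dist}(q,\mathcal Q_\delta)=0\},\qquad \ell(h,q)=\sup_{q'\in\mathcal Q}q'(h)-q(h).
$$
The next lemma shows that this loss does not degenerate.

**Lemma 4.5.** *If $A^0$ is non-trivial, then*
$$
\liminf_{\delta\to0}\ \delta^{-2\alpha}\min_M\max_{b(A,A^0)\le\delta}L(A,M)>0 .
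$$

*Proof.* Suppose first that $\alpha<1$. At a negligible cost $O(\delta^2)$, replace $A(\pm h)$ by $A^\pm=A^0\pm\dot A(h)$. Since $\langle A^0,M\rangle\le\langle A^0,M^*\rangle$,
$$
L(A^+,M)+L(A^-,M)\ge L(A^+,M^*)+L(A^-,M^*)\ge L(A^+,M^*).
$$
By (3), the maximum of the right side over $\mathcal T_\delta$ is $\omega(2\delta)-4\delta^2\asymp\delta^{2\alpha}$.

Now let $\alpha=1$, and suppose that along a sequence $\delta\to0$ there are POVMs $M^\delta$ with loss $o(\delta^2)$ on the ball. Let $U=e^{i\delta X}$, with $X$ a uniformly random rank one projection. Rotating all states by $U$ keeps the ensemble in the ball. The averaged rotation is a depolarising channel:
$$
\mathbb E\,UZU^\dagger=(1-p)Z+\frac pd(\operatorname{Tr}Z)\mathbf 1,\qquad p=\frac{2(1-\cos\delta)}{d+1}.
$$
So (1) gives
$$
\operatorname{Tr}Z_i\ \operatorname{Tr}M_i^\delta\to0\quad\text{for every }i. \tag{8}
$$
Hence some $Z_i$ is zero, say $Z_1$, and $A_1^0\ge A_j^0$ for all $j$. By non-triviality another one, say $Z_2$, has a unit null vector $v$.

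Both $(\mathbf 1,0,\dots)$ and $(\mathbf 1-vv^\dagger,vv^\dagger,0,\dots)$ are optimal. By Proposition 4.2, $vv^\dagger$ has zero variance in $\rho_1^0$. Thus $\rho_1^0$ has a unit null vector $w$, and all the states annihilate $w$.

Suppose $Z_i=0$ and $j\ne i$. Replace $\rho_j^0$ by $(1-\delta^2)\rho_j^0+\delta^2ww^\dagger$, which stays in the ball. Guessing $j$ on $w$ and $i$ on $w^\perp$ succeeds with probability $V(A^0)+\delta^2\pi_j$. The POVM $M^\delta$ succeeds with probability at most $V(A^0)+\delta^2\pi_j\langle w,M_j^\delta w\rangle$. Therefore $\langle w,M_j^\delta w\rangle\to1$.

With $(i,j)=(1,2)$, this and (8) give $Z_2=0$. We may then take $(i,j)=(2,1)$ as well, which contradicts $M_1^\delta+M_2^\delta\le\mathbf 1$. ∎

### 4.4 The training set

We now replace the training set by the limit model. Define
$$
\mathcal R_c(A^0)=\inf_{\hat q}\ \sup_{h\in\mathcal T_c}\mathbb E_h\,\ell(h,\hat q), \tag{9}
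$$
where $\hat q\in\mathcal Q$ is the outcome of a measurement in $\mathcal G$.

**Proposition 4.6.** *If $\sqrt n\,r_n\to c\in(0,\infty)$, then $n^\alpha R_n^{(l)}(A^0,r_n)\to\mathcal R_c(A^0)<\infty$. The limit is positive if $A^0$ is non-trivial.*

*Proof.* For $\delta\le1$ write $q_{\delta,M}(h)=-a+2\operatorname{Re}\langle x,h\rangle+q_2(h)$, where
$$
a=\delta^{-2\alpha}L(A^0,M)\ge0,\qquad x=\delta^{1-2\alpha}\xi(M-M^*),\qquad |q_2(h)|\le C\|h\|^2 .
$$
Lemma 4.1, applied at $4c\delta$, gives $4c\|x\|\le a+C$. So $\|q_{\delta,M}\|\le C(1+a)$, and $q_{\delta,M}\le C-a/2$ on $\mathcal T_c$.

Hence there is $\Lambda$ such that every element of $\mathcal Q_\delta$ or $\mathcal Q$ with norm above $\Lambda$ is at most $-1$ on $\mathcal T_c$. Such an element is worse than $q=0$. We may therefore restrict both the decisions and the suprema to the subsets $\mathcal Q_\delta^\Lambda$ and $\mathcal Q^\Lambda$ of norm at most $\Lambda$.

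Since $\alpha$ is rational, $\operatorname{dist}(q,\mathcal Q_\delta)$ is a bounded semialgebraic function of $\delta$ for each $q$. By (S2) it has a limit at $0$. So every cluster point, as $\delta\to0$, of elements of $\mathcal Q_\delta$ lies in $\mathcal Q$. The sets are convex and contain $0$, so $\mathcal Q_\delta^\Lambda\to\mathcal Q^\Lambda$ in the Hausdorff metric.

Put $\delta_n=r_n/c$. By (7), $\delta_n^{-2\alpha}R_n^{(l)}(A^0,r_n)$ differs by $o(1)$ from the minimax risk of $\{A(\delta_nh)^{\otimes n}\}$ for the continuous loss $\ell$ on $\mathcal T_c\times\mathcal Q^\Lambda$. Lemma 3.2 gives the convergence.

If $A^0$ is non-trivial, Lemma 4.5 and (7) show that no $\ell(\cdot,q)$ vanishes identically on $\mathcal T_c$. By compactness there are $\epsilon>0$, a finite Borel partition $(O_j)$ of $\mathcal Q^\Lambda$, and non-empty open sets $U_j\subset\mathcal T_c$ with $\ell\ge\epsilon$ on $U_j\times O_j$.

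Suppose $\mathcal R_c=0$. A weak limit of measurements with risk tending to zero gives a POVM $(T_j)$ with $T_je(h)=0$ for $h\in U_j$. By analyticity $T_je(0)=0$ for all $j$, which is impossible. ∎

## 5. Optimal classifier

We now solve the limit problem at regular ensembles, and then collect the results.

Let $A$ be regular, with optimal POVM $M$. Given that $\operatorname{ran}M_i=E_i$, uniqueness is equivalent to the injectivity of $\Sigma$ on Hermitian tuples supported on the $E_i$. It follows that
$$
(D,D')_A=\operatorname{Re}\sum_i\operatorname{Tr}\big(Z_iD_iM_i^{-1}D_i'\big)
$$
is an inner product on
$$
\mathcal D=\{D\in\mathcal A_h:\Sigma D=0,\ P_i^\perp D_iP_i^\perp=0\}.
$$
Here $M_i^{-1}$ is the inverse on $E_i$. For an orthonormal basis $(D^a)$ of $\mathcal D$ define
$$
\Gamma_{ab}=\sum_i\pi_i\big[\operatorname{Tr}(\rho_iD_i^aD_i^b)-\operatorname{Tr}(\rho_iD_i^a)\operatorname{Tr}(\rho_iD_i^b)\big],
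$$
$$
\mathcal R_\infty(A)=\tfrac14\big(\operatorname{Tr}\Gamma+\|\operatorname{Im}\Gamma\|_1\big). \tag{10}
$$
The imaginary part is taken entrywise, and $\|\cdot\|_1$ is the trace norm.

**Lemma 5.1.** *The regular tuples form an open subset of $\mathcal A_h$ on which $V$ is analytic. There $\nabla V$ is the optimal POVM, and $\mathsf H(A)=\frac12\nabla^2V(A)$ satisfies*
$$
\langle H,\mathsf H(A)H\rangle=\tfrac14\sum_a\langle H,D^a\rangle^2. \tag{11}
$$
*Almost every element of $\Theta$ is regular.*

*Proof.* Consider the equations $\Sigma M=\mathbf 1$ and $Z_iM_i+M_iZ_i=0$ in the Hermitian unknowns $(M,Y)$. Linearise them at a regular point, with increments $(H,D,\dot Y)$ of $(A,M,Y)$. In blocks relative to $E_i\oplus E_i^\perp$ they read
$$
D\in\mathcal D,\qquad P_i(H_i-\dot Y)P_i=0,\qquad P_i^\perp(H_i-\dot Y)P_i=Z_iD_iM_i^{-1}.
$$
Hence $\langle H,D'\rangle=2(D,D')_A$ for all $D'\in\mathcal D$. If $H=0$, this gives $D=0$ and $\dot YP_i=0$ for all $i$, so $\dot Y=0$. The implicit function theorem therefore provides an analytic solution near $A$.

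Along this solution $Z_i+M_i>0$ and $(Z_i+M_i)^2=(Z_i-M_i)^2$. So $Z_i$ and $M_i$ are the positive and negative parts of the invertible matrix $Z_i-M_i$. The solution is thus optimal, with $\operatorname{ran}M_i=E_i$, and the injectivity of $\Sigma$ persists. The maximiser being unique, $\nabla V=M$. Its derivative is $D=\frac12\sum_a\langle H,D^a\rangle D^a$, which gives (11).

By (S3), almost every $A\in\Theta$ has distinct full rank components and a neighbourhood in $\Theta$ on which $V$ is analytic. Two optimal POVMs then give the same gradient along $\Theta$, so they differ by $(\lambda_i\mathbf 1)$ with $\sum_i\lambda_i=0$. But $\lambda_i\ne0$ forces $Z_i=0$, which holds for at most one $i$. So the optimal $M$ is unique.

If some $Z_i=0$, uniqueness forces $E_j=0$ for $j\ne i$, and $A$ is regular. Otherwise let $Z_i'$ be the multiple of the projection onto $\ker M_i$ that has the same trace as $Z_i$. Put $A^s_i=Y-(1-s)Z_i-sZ_i'$.

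The POVM $M$ is optimal for $A^s$ when $0\le s\le1$. By analyticity it is also optimal for some $s<0$, where the dual solution is $\sum_iA_i^sM_i=Y$. Thus $(1+|s|)Z_i\ge|s|Z_i'$, which gives $E_i=\operatorname{ran}M_i$. ∎

**Lemma 5.2.** *If $A^0$ is regular, then $\alpha=1$ and $\liminf_{c\to\infty}\mathcal R_c(A^0)\ge\mathcal R_\infty(A^0)$.*

*Proof.* Here $\mathcal C=\{0\}$, so $\alpha=1$. Put $\xi_a=\xi(D^a)$ and $t_a(h)=2\operatorname{Re}\langle\xi_a,h\rangle$, and note that $\Gamma_{ab}=\langle\xi_a,\xi_b\rangle$. By (7) with $M=M^*$ and by (11), $\sup_{q\in\mathcal Q}q(h)=\frac14\|t(h)\|^2$.

If $q_{\delta,M_\delta}\to q$, then $L(A^0,M_\delta)\to0$, so $M_\delta\to M^*$ and $q$ is affine. As $q\le\frac14\|t\|^2$, its linear part is $\frac12x\cdot t$ for a unique $x\in t(\mathcal T)$, and $\ell(h,q)\ge\frac14\|t(h)-x\|^2$. It remains to bound the mean square error of a bounded estimator $x$ of $t(h)$. We allow any measurement on $\mathcal F$.

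Let $\partial_b$ be the Wirtinger derivative $\partial/\partial z$ along $h+z\xi_b$. With $a^\dagger$ the creation operator, put $\varphi_b=(a^\dagger(\xi_b)-\langle h,\xi_b\rangle)|h\rangle$. These vectors are orthogonal to $|h\rangle$ and have Gram matrix $\Gamma$. For bounded $T$ we have $\partial_b\langle h|T|h\rangle=\langle h|T\varphi_b\rangle$.

Dilate the measurement to commuting observables $T_a$, and put $u_a=(T_a-t_a(h))|h\rangle$. If $\beta_a$ denotes the bias, then
$$
\langle u_a,\varphi_b\rangle=\partial_b\mathbb E_hx_a=\Gamma_{ab}+\partial_b\beta_a .
$$
Average over a prior density $w^2$, where $w$ is smooth, supported in $\mathcal T_c$, and $\int\|\nabla w\|^2=O(c^{-2})$. The averaged error matrix $S_{ab}=\int w^2\langle u_a,u_b\rangle$ is real and symmetric. Integration by parts and the Cauchy–Schwarz inequality give $\int w^2\partial_b\beta_a=O(\sqrt{\operatorname{Tr}S}/c)$.

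The averaged Gram matrix of the vectors $u_a-\varphi_a$ is positive, so
$$
S-\Gamma+O(\sqrt{\operatorname{Tr}S}/c)\ge0 .
$$
Take the trace against the positive matrix $\mathbf 1+\operatorname{sgn}(i\operatorname{Im}\Gamma)$. This gives $\operatorname{Tr}S+O(\sqrt{\operatorname{Tr}S}/c)\ge4\mathcal R_\infty(A^0)$, with constants independent of the estimator. ∎

To attain this bound we measure several collective observables jointly. Let $X_1,\dots,X_k\in\mathcal A_h$, and put
$$
\tau_a(A)=\langle A,X_a\rangle,\qquad\Gamma^X_{ab}=\langle A,X_aX_b\rangle-\tau_a\tau_b,\qquad\Omega=\operatorname{Im}\Gamma^X .
$$
Take $k$ oscillators $(\mathsf q_a,\mathsf p_a)$ with a real centred Gaussian wave function $\phi$ of momentum covariance $S>0$. Couple them to the training set by
$$
U=\exp\Big(-\frac i{\sqrt n}\sum_{a}\sum_{j=1}^n\mathsf p_aX_a^{(j)}\Big),
$$
where $X_a^{(j)}$ acts on the $j$th example. Then measure $\hat\tau=\mathsf q/\sqrt n$.

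**Lemma 5.3.** *Uniformly in $A$, and locally uniformly in $(X,S)$,*
$$
n\,\mathbb E\|\hat\tau-\tau(A)\|^2=\operatorname{Tr}\Gamma^X+\tfrac14\operatorname{Tr}S^{-1}+\operatorname{Tr}(\Omega S\Omega^\top)+O(n^{-1/2}).
$$

*Proof.* For $u\in\mathbb R^k$ put
$$
X_a(u)=\int_0^1e^{isu\cdot X}X_ae^{-isu\cdot X}\,ds=X_a+\tfrac i2[u\cdot X,X_a]+O(\|u\|^2).
$$
Since $\mathsf q_a=i\partial/\partial\mathsf p_a$, Duhamel's formula gives
$$
U^\dagger\mathsf q_aU-\sqrt n\,\tau_a=\mathsf q_a+g_a(\mathsf p)+n^{-1/2}\sum_j\tilde X_a(\mathsf p/\sqrt n)^{(j)} .
$$
Here $\tilde X_a(u)$ is $X_a(u)$ minus its mean in $A$, and $g_a(p)=(\Omega p)_a+O(\|p\|^2/\sqrt n)$.

The last term has mean zero in $A^{\otimes n}$ for each value of $\mathsf p$. It therefore produces no cross terms, and its second moment is $\Gamma^X_{aa}+O(n^{-1/2})$. In the momentum representation $\mathsf q_a\phi$ is imaginary and $g_a\phi$ is real, so their cross term vanishes too. Finally, $\mathsf q$ has covariance $S^{-1}/4$. ∎

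The classifier depends on a parameter $\eta>0$ and an orthonormal basis $(e_a)$ of $\mathcal A_h$. It has three steps.

1. Measure $\lceil\sqrt n\rceil$ examples with a fixed informationally complete POVM. Obtain $\hat A\in\Theta$ by linear inversion and projection onto $\Theta$. If $\hat A$ is not regular, output any POVM.
2. Let $X_a$ be $(\mathsf H(\hat A)+\eta)^{1/2}e_a$, with its $i$th component centred in $\hat\rho_i$. Apply the pointer measurement to the remaining examples, with $S=\frac12(|\Omega(\hat A)|+\eta)^{-1}$.
3. Let $\tilde A$ minimise $\|\tau(\tilde A)-\hat\tau\|$ over $\mathcal B=\{A'\in\Theta:\|A'-\hat A\|\le n^{-1/8}\}$. Output an optimal POVM for $\tilde A$.

**Theorem 5.4.** *Consider the classification of $K\ge2$ unknown states on $\mathbb C^d$, $d\geq2$, with known positive priors. Let $A^0$ be any non-trivial ensemble, and let $\alpha$ be given by (4).*

**(i)** *If $\sqrt n\,r_n\to c\in(0,\infty)$, then, with $\mathcal R_c$ as in (9),*
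$$
\lim_{n\to\infty}n^\alpha R_n^{(l)}(A^0,r_n)=\mathcal R_c(A^0)\in(0,\infty).
$$

**(ii)** *As $K$, $d$ and $A^0$ vary, the set of values of $\alpha$ is exactly $\{1\}\cup(\mathbb Q\cap[\frac12,\frac23])$. Every value occurs for full rank states with equal priors. If $K=2$, if $d=2$, or if the states commute, then $\alpha\in\{\frac12,1\}$.*

**(iii)** *The regular ensembles form an open subset of $\Theta$ of full measure. If $A^0$ is regular, $r_n\to0$ and $\sqrt n\,r_n\to\infty$, then*
$$
\lim_{n\to\infty}nR_n^{(l)}(A^0,r_n)=\tfrac14\big(\operatorname{Tr}\Gamma+\|\operatorname{Im}\Gamma\|_1\big).
$$
*The same holds for norm balls, in particular for the balls of radius $n^{-1/2+\epsilon}$ used in [1]. With $\eta=\eta_n\to0$ slowly enough, the three-step classifier attains this limit at all regular ensembles simultaneously.*

*Proof.* Part (i) is Proposition 4.6. Part (ii) follows from Propositions 4.2 and 4.4. The values $1/2$ and $1$ are given by two equiprobable full rank qubit states that are respectively equal and distinct.

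In (iii), the first claim is Lemma 5.1. Either kind of ball eventually contains the $b$-ball of radius $c/\sqrt n$, for every $c$. So the lower bound follows from (i) and Lemma 5.2.

For the upper bound, fix $\eta$ and let $A$ range over a compact set of regular ensembles. By Hoeffding's inequality, $A\in\mathcal B$ except with probability exponentially small in $n^{1/4}$. On that event, for large $n$, all points of $\mathcal B$ are regular and $\mathsf H\le\mathsf H(\hat A)+\eta$ on $\mathcal B$. Taylor's formula then gives
$$
L(A,\nabla V(\tilde A))=V(A)-V(\tilde A)-\langle A-\tilde A,\nabla V(\tilde A)\rangle\le\|\tau(A)-\tau(\tilde A)\|^2\le\|\tau(A)-\hat\tau\|^2 .
$$
The last step holds because $\tau(\mathcal B)$ is convex and contains $\tau(A)$.

For our choice of $S$ and $\Omega=\Omega(\hat A)$,
$$
\tfrac14\operatorname{Tr}S^{-1}+\operatorname{Tr}(\Omega S\Omega^\top)\le\|\Omega\|_1+C\eta .
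$$
By Lemma 5.3 and continuity, $nR_A\le\operatorname{Tr}\Gamma^X+\|\operatorname{Im}\Gamma^X\|_1+C\eta+o(1)$ uniformly, where $X$ is now computed at $\hat A=A$.

The matrix $\Gamma^X$ is jointly continuous in $A$ and $\eta\ge0$. At $\eta=0$, (11) and the polar decomposition give $\Gamma^X=\frac14O\Gamma O^\top$ for a real isometry $O$. Hence $\mathcal R_\infty$ is continuous, and the bound tends to it uniformly as $\eta\to0$. A diagonal choice of $\eta_n$ along a compact exhaustion of the regular set completes the proof. ∎

### 5.1 Plug-in classifier

In (i) the classifier may depend on $A^0$. This knowledge is not needed to achieve the rate. By [31, Theorem 1.1 and Proposition 1.4], there is an estimator of a state from $k$ copies whose infidelity is at most $C(d^2+\log(1/\epsilon))/k$ with probability at least $1-\epsilon$, for every $\epsilon$. Applied to each class, it gives $\hat A$ with $\mathbb E\,b(\hat A,A)^2\le C/n$ uniformly in $A$. Let $\widetilde M_n$ be an optimal POVM for $\hat A$.

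**Theorem 5.5.** *For every $A^0$ there is $C$ such that, for all $n$ and all $A\in\Theta$,*
$$
R_A(\widetilde M_n)\le C\big(b(A,A^0)+n^{-1/2}\big)^{2\alpha}.
$$

*Proof.* Let $s=b(A,A^0)+b(\hat A,A)$. Since $\alpha\le1$, by Jensen's inequality it suffices to prove $L(A,\widetilde M_n)\le Cs^{2\alpha}$. As $L\le1$, we may assume that $s$ is small. For $A'\in\{A,\hat A\}$ and any $M$, (2), (3) and Lemma 4.1 give
$$
\big|\langle A',M-M^*\rangle+L(A^0,M)\big|\le2s\,\sigma(M-M^*)+Cs^2\le\tfrac12L(A^0,M)+Cs^{2\alpha}.
$$
With $A'=A$ this shows $L(A,M^*)\le Cs^{2\alpha}$. With $A'=\hat A$ and $M=\widetilde M_n$ it shows $L(A^0,\widetilde M_n)\le Cs^{2\alpha}$. Using it once more gives $\langle A,M^*-\widetilde M_n\rangle\le Cs^{2\alpha}$. Add the first and last bounds. ∎

In particular, at every non-trivial ensemble the minimax risk over the $b$-ball of radius $n^{-1/2+\epsilon}$ lies between constant multiples of $n^{-\alpha}$ and $n^{-\alpha+2\alpha\epsilon}$.

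### 5.2 The case of two classes

Let $K=2$, and let $\Delta=A_1^0-A_2^0$ have eigenvalues $\lambda_j$ and eigenvectors $|j\rangle$. If $\Delta$ is invertible, an orthonormal basis of $\mathcal D$ is given by
$$
D_1=-D_2=\frac{z|j\rangle\langle k|+\bar z|k\rangle\langle j|}{\sqrt{\lambda_j-\lambda_k}},\qquad\lambda_j>0>\lambda_k,\quad z\in\{1,i\}.
$$
This makes (10) explicit in every dimension.

For a non-trivial pair of qubits with Bloch vectors $\vec r_1,\vec r_2$, let $\vec p$ be the unit vector along $\pi_1\vec r_1-\pi_2\vec r_2$. Write $\perp$ for components orthogonal to $\vec p$. Then
$$
\mathcal R_\infty=\frac{2-\pi_1\|\vec r_{1\perp}\|^2-\pi_2\|\vec r_{2\perp}\|^2+2|(\pi_1\vec r_1+\pi_2\vec r_2)\cdot\vec p\,|}{4\|\pi_1\vec r_1-\pi_2\vec r_2\|}.
$$
Since $\pi_1\vec r_{1\perp}=\pi_2\vec r_{2\perp}$, the two subtracted terms add up to $\vec r_{1\perp}\cdot\vec r_{2\perp}$. This is the constant of [1].

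We next treat a simple zero eigenvalue. For qubits this is the boundary $\|\pi_1\vec r_1-\pi_2\vec r_2\|=|\pi_1-\pi_2|>0$, which is not covered in [1]. The numerical factor below is known from classical treatment choice [32]. We write $\Phi$ for the standard normal distribution function.

**Proposition 5.6.** *Let $\ker\Delta$ be spanned by a unit vector $v$. Put $p_i=\langle v,\rho_i^0v\rangle$, and suppose $\sigma_0^2=\sum_i\pi_ip_i(1-p_i)>0$. Then $\alpha=1/2$ and*
$$
\lim_{c\to\infty}\mathcal R_c(A^0)=\sigma_0\max_{s>0}s\,\Phi(-s)\approx0.170\,\sigma_0 .
$$

*Proof.* Take $M^*$ to be the midpoint of the segment of optimal POVMs. They are $M^*+uD$ with $|u|\le\frac12$ and $D=(vv^\dagger,-vv^\dagger)$. Put $\xi=\xi(D)$ and $t=2\operatorname{Re}\langle\xi,h\rangle$. Then $\|\xi\|=\sigma_0$, so $\alpha=1/2$.

Every element of $\mathcal Q$ has the form $ut-a$ with $|u|\le\frac12$ and $a\ge0$, and all those with $a=0$ occur. The limit problem is therefore to guess the sign of $t$, with loss $|t|$ for an error. The generator of $y\mapsto\mathsf W(iy\xi)$ can be measured in $\mathcal G$ and has law $N(t,\sigma_0^2)$. Using its sign gives the upper bound.

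For the lower bound take $h=(\pm s/2+iy)\xi/\sigma_0$ with $y$ uniform on $[-c/2,c/2]$, so that $t=\pm s\sigma_0$. Only the mode $\mathbb C\xi$ is excited, and we compress any test to this mode. Averaging its error over $y$ amounts to averaging its conjugates by $\mathsf W(iy\xi/\sigma_0)$.

As $c\to\infty$, weak cluster points of these averages commute with all $\mathsf W(iy\xi)$, so they are functions of the generator. By the Neyman–Pearson lemma their mean error is at least $\Phi(-s)$. ∎

### 5.3 The case of unknown priors

Now let $\Theta$ contain the ensembles with all priors, those of $A^0$ being positive. Make the replacements
$$
b^2=1-F(A,A'),\qquad \mathcal T=G^\perp,\qquad G(h)=(1-\|h\|^2)^{1/2}G+h,
$$
$$
\ddot A(h)=hh^\dagger-\|h\|^2A^0,\qquad \xi(D)=(D-\langle A^0,D\rangle)G,\qquad\Gamma_{ab}=\langle\xi(D^a),\xi(D^b)\rangle .
$$
Centre the $X_a$ in the state $\hat A$ as a whole. For the plug-in classifier, estimate $A$ as one state and keep the diagonal blocks.

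The proofs used the variance formula in (3) only to deduce from $\sigma(D)=0$ that each $D_i$ has zero variance in $\rho_i^0$. This still holds, since $\sigma$ has increased. So Theorems 5.4 and 5.5 remain valid.

Since $\langle A^0,D\rangle=0$ for $D\in\mathcal D$, the constant (10) increases by
$$
\tfrac14\sum_a\sum_i\pi_i\big(\operatorname{Tr}\rho_i^0D_i^a\big)^2 .
$$
For two qubit states this agrees with the correction found in [1].

At a non-regular ensemble the rate itself can change. For the four equiprobable BB84 states, $\mathcal C=\mathcal N$ is spanned by $(|0\rangle\langle0|,|1\rangle\langle1|,-|+\rangle\langle+|,-|-\rangle\langle-|)$. Proposition 4.2 gives the rate $n^{-1}$ with known priors and $n^{-1/2}$ with unknown priors.

## 6. Conclusions

We have found the local minimax rate of quantum classification at every non-trivial finite ensemble, and have shown that the rescaled risk converges. The rate $n^{-1}$ of the qubit problem is typical, with the constant (10). When it fails, the risk is at least of order $n^{-2/3}$, and every rational exponent from $2/3$ down to $1/2$ occurs.

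Three questions remain. We have no closed form for (9) at a general non-regular ensemble. The construction in Proposition 4.4 lets $K$ and $d$ grow, and we have not determined which exponents occur for given $K,d\ge3$. Finally, as in [1], the training set is measured before the new system arrives, and we have not studied joint measurements on both.
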